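# Trace-ratio dominates ratio-trace on high-dimension and large-sample data with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract**
Recognition tasks such as face identification involve many features, many samples and many classes. The trace-ratio model is used in such tasks because it is believed to recognize better than the ratio-trace model. However, this belief rests on experiments. When the dimension exceeds the number of samples, Shi and Wu solved the trace-ratio problem in closed form by orthonormalizing a least-squares solution. In this work, we determine what this orthonormalization is worth. We consider $k$ Gaussian classes of equal size with arbitrary means. Their common covariance satisfies a condition that allows power-law spectra and arbitrarily large leading eigenvalues. We prove that whenever the error of the ratio-trace solution vanishes as $k\to\infty$, so does that of the trace-ratio solution once the means are multiplied by a constant. As the class size grows, any constant above $\sqrt2$ suffices, and $\sqrt2$ is optimal. There is no converse. If the dimension is proportional to the number of samples and the means span $o(\sqrt{k\log k})$ dimensions, the recognition rate of the ratio-trace solution tends to zero, however far apart the classes are. The trace-ratio solution succeeds for every arrangement of the means at the minimax order of separation.

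**Keywords** Dimensionality reduction · Trace-ratio problem · Ratio-trace problem · High-dimension and large-sample data · Many classes · Benign overfitting

## 1 Introduction

Supervised dimensionality reduction is a standard first step in the recognition of faces, videos and documents. Linear discriminant analysis (LDA) performs it with a linear map that keeps each class together and different classes apart. More precisely, let $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ consist of $k$ classes with $r\ge2$ samples each. Denote by $\mathbf c_j$ the class centroids, by $\mathbf c$ their average, and by $\overline X=X-\mathbf c\mathbf 1^T$ the centered data. The total, between-class and within-class scatter matrices are

$$S_T=\overline X\,\overline X^T,\qquad S_B=r\sum_{j=1}^k(\mathbf c_j-\mathbf c)(\mathbf c_j-\mathbf c)^T,\qquad S_W=S_T-S_B.$$

A matrix $V\in\mathbb R^{d\times(k-1)}$ with columns in the range of $S_T$ is then chosen from either the *trace-ratio problem*

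$$\max_{V^TV=I}\ \frac{tr(V^TS_BV)}{tr(V^TS_TV)},\tag{1.1}$$

or the *ratio-trace problem*, with its generalized eigenvectors normalized in the usual way,

$$\max_{V^TS_TV=I}\ tr\big((V^TS_TV)^{-1}V^TS_BV\big).\tag{1.2}$$

Problem (1.1) is the harder one, and the reason for solving it is that it often recognizes better in experiments (Ngo et al. 2012; Wang et al. 2007). Ferrandi et al. (2022) found examples in both directions, and noted that a statistical understanding is incomplete.

For $d\ge n$, Shi and Wu (2024) gave a closed-form, parameter-free solution of (1.1), and applied approximations of it to data with up to 1595 classes. It consists of a minimum-norm least-squares solution followed by a QR factorization. On centered data, the first step alone solves (1.2). It gives the solution used by LDA/GSVD (Howland and Park 2004), by uncorrelated LDA (Ye 2005), and by SRDA (Cai et al. 2008) as the regularization vanishes. After the second step one obtains the classifier of the null space method (Cevikalp et al. 2005; Chen et al. 2000) and of orthogonal LDA (Ye 2005; Ye and Xiong 2006). Thus the two models select different bases of one subspace, and the question is which basis recognizes better.

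For two classes the bases give the same classifier, which has been studied in detail (Ahn and Marron 2010; Bing and Wegkamp 2022). For more classes, the existing theory concerns the least-squares basis. Wang et al. (2021) bounded its error for isotropic Gaussian mixtures with orthogonal means and $d\gg n$. In a bi-level feature model, Subramanian et al. (2022) and Wu and Sahai (2023) showed that interpolation noise defeats it when there are too many classes. They also observed that a non-interpolating average can do better. We know of no theorem that compares the recognition rates of (1.1) and (1.2) when $d\ge n$.

In this paper, we make this comparison for every arrangement of the class means. The ratio-trace solution can gain at most a constant factor in the separation of the classes, and the optimal constant for large classes is $\sqrt2$ (Theorem 3.2). The gain of the trace-ratio solution is unbounded: on a large family of instances, the two recognition rates tend to 100% and 0% (Theorems 3.1 and 3.4). Instance-wise comparisons of this kind are known in regression (Dhillon et al. 2013; Kim et al. 2026), and we borrow the notion of domination from there.

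In Sect. 2, we describe both classifiers through pairs of classes. In Sect. 3, we prove the main results. In Sect. 4, three examples show that they are sharp. Section 5 contains concluding remarks.

Throughout this paper, the samples are independent, and those of class $j$ have law $N(\boldsymbol\mu_j,\Sigma)$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$, and $d\ge n$, so the samples are almost surely affinely independent. A test sample comes from a uniformly chosen class. Errors are averaged over the training and test samples. Table 1 lists our notations.

**Table 1** Notations

| Notation | Description |
|---|---|
| $k,\ r,\ n=kr,\ m=n-k$ | Number of classes, class size, number of samples, rank of $S_W$ |
| $M=[\boldsymbol\mu_1,\dots,\boldsymbol\mu_k]$, $\Delta_{ij}=\boldsymbol\mu_j-\boldsymbol\mu_i$ | Class means and their differences |
| $\widehat M=[\mathbf c_1,\dots,\mathbf c_k]=M+\Xi$ | Centroids, with errors $\Xi=[\boldsymbol\xi_1,\dots,\boldsymbol\xi_k]$ |
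| $\mathscr N(A),\ \mathscr R(A)$ | Null space and range of $A$ |
| $P$ | Orthogonal projector onto $\mathscr N(S_W)$ |
| $E_{TR}(M),\ E_{RT}(M)$ | Errors of the trace-ratio and ratio-trace rules |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | 2-norm and Frobenius norm |

## 2 A pairwise description of the two solutions

Let $Y\in\mathbb R^{n\times k}$ be the class indicator matrix, and let $\overline Y$ be an orthonormal basis of $\mathscr R(Y)\cap\mathbf 1^\perp$. We apply the formula of Shi and Wu to the centered data, so that its range lies in $\mathscr R(S_T)$.

**Algorithm 1** The two recognition rules

**Input:** The labeled data $X$ and a test sample $\mathbf x$;
**Output:** Two predicted labels;

1. Form $F=(\overline X^T)^\dagger\overline Y$, and let $F_Q$ be the Q-factor of its economized QR factorization;
2. *Ratio-trace rule:* return the label of a training sample $\mathbf x_l$ minimizing $\|F^T(\mathbf x-\mathbf x_l)\|$;
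3. *Trace-ratio rule:* return the label of a training sample $\mathbf x_l$ minimizing $\|F_Q^T(\mathbf x-\mathbf x_l)\|$.

Since $\overline X^TF=\overline Y$, we have $F^TS_TF=I$ and $S_WF=0$. Hence $F$ solves (1.2) and $F_Q$ solves (1.1). Both are bases of

$$\mathscr V=\mathscr N(S_W)\cap\mathscr R(S_T)=\mathrm{span}\{P(\mathbf c_i-\mathbf c_j)\}.$$

For $\alpha\ge0$, the class indicators fitted by regularized least squares are

$$b_j^\alpha(\mathbf x)=1/k+r(\mathbf c_j-\mathbf c)^T(S_T+\alpha I)^\dagger(\mathbf x-\mathbf c),\qquad b_j=b_j^0.$$

For a pair $i\neq j$, put $\mathbf h=\mathbf c_j-\mathbf c_i$ and $S_{ij}=S_T-\frac r2\mathbf h\mathbf h^T$. This is $S_W+S_B$ with both $\mathbf c_i$ and $\mathbf c_j$ replaced in $S_B$ by their midpoint $\mathbf c_{ij}$. Therefore

$$\mathscr R(S_{ij})=\mathscr R(S_W)+\mathrm{span}\{\mathbf c_l-\mathbf c_{ij}:l\ne i,j\}.\tag{2.1}$$

Let $P_{ij}$ be the orthogonal projector onto $\mathscr N(S_{ij})$.

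**Theorem 2.1** *The trace-ratio rule minimizes $\|P(\mathbf x-\mathbf c_j)\|$ over $j$. The ratio-trace rule maximizes $b_j(\mathbf x)$, and the vector $\mathbf b(\mathbf x)$ minimizes $\|P(\mathbf x-\widehat M\mathbf b)\|$ subject to $\mathbf 1^T\mathbf b=1$. Moreover,*

$$\nabla(b_j^\alpha-b_i^\alpha)=\frac{2Q\mathbf h}{2\alpha/r+\mathbf h^TQ\mathbf h},\qquad Q=\begin{cases}P_{ij},&\alpha=0,\\ \alpha(S_{ij}+\alpha I)^{-1},&\alpha>0,\end{cases}\tag{2.2}$$

*and $\mathbf h\sim N(\Delta_{ij},2\Sigma/r)$ is independent of $(S_W,S_{ij})$.*

*Proof* Both maps send all training samples of a class to the image of its centroid. The component of $P(\mathbf x-\mathbf c_j)$ orthogonal to $\mathscr V$ does not depend on $j$, which gives the first claim.

The vectors $\mathbf y_j=F^T(\mathbf c_j-\mathbf c)$ are the distinct rows of $\overline Y$. As $\overline Y\,\overline Y^T=YY^T/r-\mathbf 1\mathbf 1^T/n$, they have equal norms, and $\mathbf y_j^TF^T(\mathbf x-\mathbf c)=(b_j(\mathbf x)-1/k)/r$. This gives the second claim. The affine functions $b_j$ have gradients in $\mathscr V$ and satisfy $\mathbf b(\mathbf c_l)=\mathbf e_l$, so they are the stated barycentric coordinates.

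For $\alpha>0$, (2.2) is the Sherman–Morrison formula for $r(S_{ij}+\alpha I+\frac r2\mathbf h\mathbf h^T)^{-1}\mathbf h$. Letting $\alpha\to0$ gives the other case. Finally, $S_W$, $\mathbf h$, $\mathbf c_{ij}$ and the remaining centroids are independent, because the classes are Gaussian and of equal size. □

**Remark 2.1** The trace-ratio rule separates two classes along $P\mathbf h$, and the ratio-trace rule separates them along $P_{ij}\mathbf h$. By (2.1), the latter also discards every direction in which the other classes differ.

The following assumption is in force in the rest of Sects. 2 and 3.

**Assumption 2.1** Let $\kappa\ge2$ and $\ell=\lceil(1+1/\kappa)n\rceil$. We have $d\ge\ell$, and one of the following holds:

- **(A)** $\sum_{i>(1-1/\kappa)m}\lambda_i\le\kappa n\lambda_\ell$. In this case we set $\tau=\lambda_\ell$ and $N=n$.
- **(B)** $\lambda_1\le\kappa\lambda_d$. In this case we set $\tau=\lambda_d$ and $N=d$.

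Condition (A) places no upper bound on the first $(1-1/\kappa)m$ eigenvalues. With a suitable $\kappa$, it holds if $d$ is proportional to $n$ and the other eigenvalues are comparable. It also holds for $\lambda_i=i^{-a}$ with $a>1$ in every dimension $d\ge\ell$. We define

$$g=N/r\ge k,\qquad \delta_{ij}^2=\Delta_{ij}^T(\Sigma+\tau I)^{-1}\Delta_{ij}.$$

Under (A) we have $g=k$. By scaling the data, we take $\tau=1$ in all proofs.

We use four standard facts (Boucheron et al. 2013; Davidson and Szarek 2001; Halko et al. 2011).

- **(G1)** The maximum of centered jointly Gaussian variables with variances at most $v$ lies $y$ or more below its mean with probability at most $e^{-y^2/(2v)}$.
- **(G2)** Let $Z$ be an $a\times b$ standard Gaussian matrix and let $B$ be fixed. Each of the bounds $\|BZ\|\le\|B\|_F+(\sqrt b+y)\|B\|$ and, for $a\ge b$, $\sigma_{\min}(Z)\ge\sqrt a-\sqrt b-y$ fails with probability at most $e^{-y^2/2}$.
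- **(G3)** Let $U=\boldsymbol\zeta^TB\boldsymbol\zeta-tr(B)$, with $B$ symmetric and $\boldsymbol\zeta$ standard Gaussian. Then $U>\sqrt{2x\,\mathrm{Var}\,U}+2\|B\|x$ with probability at most $e^{-x}$.
- **(G4)** (Sudakov–Fernique) If centered jointly Gaussian variables $\gamma_1,\dots,\gamma_a$ satisfy $\mathrm{Var}(\gamma_i-\gamma_j)\ge2v$ for $i\ne j$, then $\mathbb E\max_i\gamma_i\ge\sqrt v\,(\sqrt{2\log a}-C_*)$, where $C_*$ is absolute.

We may write $S_W=WW^T$, where $W=\Sigma^{1/2}Z$ and $Z$ is a $d\times m$ standard Gaussian matrix independent of the centroids. So $P$ is the residual projector of a randomized range finder applied to $\Sigma^{1/2}$. The next lemma shows that it flattens the noise and preserves the distances $\delta_{ij}$. The splitting of the spectrum in its proof follows Halko et al. (2011) and Bartlett et al. (2020).

**Lemma 2.1** *Let $K=\Sigma^{1/2}P\Sigma^{1/2}$. There is an event $\mathcal F$, determined by $S_W$ and of probability at least $1-Ce^{-cn}$, on which*

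$$\|K\|\le C,\qquad tr(K)\le CN,\qquad \|P\Delta_{ij}\|^2\ge c\,\delta_{ij}^2\quad\text{for all }i,j.\tag{2.3}$$

*Moreover, if $Q\succeq Q_0$ for an orthogonal projector $Q_0$ of rank at least $d-n$, then*

$$tr\big((\Sigma^{1/2}Q\Sigma^{1/2})^e\big)\ge cN,\qquad e=1,2.\tag{2.4}$$

*The constants $C,c>0$ depend only on $\kappa$.*

*Proof* Let $\mathscr E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least 1. In both cases, $\dim\mathscr E\ge n+N/(\kappa+1)$. The matrix $\Sigma^{1/2}Q_0\Sigma^{1/2}$ differs from $\Sigma$ in rank at most $n$, so (2.4) follows by interlacing.

The first two bounds in (2.3) are obvious under (B). Under (A), let $q=\lfloor(1-\frac1{2\kappa})m\rfloor$. At least $m/(2\kappa)$ terms of the sum in (A) are at least $\lambda_{q+1}$, and $m\ge n/2$. Hence $\lambda_{q+1}\le4\kappa^2$.

In the eigenbasis, split $\Sigma=\mathrm{diag}(\Lambda_1,\Lambda_2)$ and the rows of $Z$ after index $q$. By (G2), $\sigma_{\min}(Z_1^T)\ge c\sqrt n$ and $\|\Lambda_2^{1/2}Z_2\|\le C\sqrt n$, except with probability $2e^{-cn}$. A unit vector $\mathbf u\in\mathscr N(S_W)$ satisfies

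$$Z_1^T\Lambda_1^{1/2}\mathbf u_1=-Z_2^T\Lambda_2^{1/2}\mathbf u_2,$$

so $\|\Lambda_1^{1/2}\mathbf u_1\|\le C$. Thus $\|K\|=\|P\Sigma P\|\le C$. Since $K\preceq\Sigma$, we also get $tr(K)\le q\|K\|+\sum_{i>q}\lambda_i\le Cn$.

Now fix a pair, drop its subscripts, and write $P\Delta=\Delta-W\mathbf a$. Let $B$ be an orthonormal basis of $\mathscr E\cap\Delta^\perp$, which has at least $m+cN$ columns. The columns of $B^TW$ have covariance $\succeq I$, so $\sigma_{\min}(B^TW)\ge c\sqrt n$, except with probability $e^{-cn}$. As $B^TP\Delta=-B^TW\mathbf a$, we obtain $\|\mathbf a\|\le C\|P\Delta\|/\sqrt n$.

The vector $\mathbf w=(\Sigma+I)^{-1}\Delta$ has $\|\mathbf w\|^2+\|\Sigma^{1/2}\mathbf w\|^2=\delta^2$. Hence $\|W^T\mathbf w\|\le3\sqrt n\,\delta$, except with probability $e^{-cn}$, and

$$\delta^2=\mathbf w^TP\Delta+\mathbf w^TW\mathbf a\le C\delta\|P\Delta\|.$$

A union bound over the pairs completes the proof. □

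## 3 Recognition rates of the two solutions

In this section, distances are measured in units of the noise left after projection. We set

$$\omega=\frac{tr(K)}r,\qquad\sigma^2=\frac{tr(K^2)}r,\qquad t_{ij}=\frac{\|P\Delta_{ij}\|^2}{2\sigma}.$$

On $\mathcal F$, both $\omega$ and $\sigma^2$ lie between $cg$ and $Cg$. In particular, $\sigma\ge c\sqrt k$.

Let $K_{ij}=\Sigma^{1/2}P_{ij}\Sigma^{1/2}$. Then $K-K_{ij}$ is positive semidefinite of rank at most $k$. By interlacing, $0\le tr(K^e)-tr(K_{ij}^e)\le Ck$ on $\mathcal F$ for $e=1,2$. As $k/N\le1/r$, (2.4) gives a constant $C_0=C_0(\kappa)\ge1$ such that

$$1\le tr(K^e)/tr(K_{ij}^e)\le1+C_0/r,\qquad e=1,2.\tag{3.1}$$

We fix $\varepsilon\in(0,1]$ and put

$$\beta=(1+\varepsilon)(1+C_0/r).$$

From now on, $C$ and $c$ denote positive constants depending only on $\kappa$ and $\varepsilon$. We take $\varepsilon=1$ in theorems where it does not appear. Our theorems are trivial for bounded $k$ after enlarging $C$, so we assume that $k$ is large. The symbol $o(1)$ refers to $k\to\infty$, uniformly in $d,r,M$ and $\Sigma$.

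### 3.1 The error of the trace-ratio solution

**Lemma 3.1** *Condition on $S_W$ in $\mathcal F$. If $t_{ij}\ge y\ge1$ for all $i\ne j$, then the trace-ratio rule misclassifies a sample of class $j$ with probability at most*

$$e^{-cy^2}+\sum_{i\ne j}\exp\Big(-\frac{t_{ij}^2}{2\beta^2}\Big)+e^{-c\sqrt k}.$$

*Proof* Write $\mathbf x=\boldsymbol\mu_j+\mathbf z$ and $U_i=\mathbf z^TP\boldsymbol\xi_i-\frac12(\|P\boldsymbol\xi_i\|^2-\omega)$. Expanding the squares gives

$$\tfrac12\|P(\mathbf x-\mathbf c_i)\|^2-\tfrac12\|P(\mathbf x-\mathbf c_j)\|^2=\sigma t_{ij}+\Delta_{ij}^TP(\mathbf z-\boldsymbol\xi_i)+U_j-U_i.$$

So an error forces one of the following events for some $i\neq j$:

$$U_j\le-\tfrac\varepsilon8\sigma y,\qquad\Delta_{ij}^TP(\mathbf z-\boldsymbol\xi_i)\le-\tfrac\varepsilon8\sigma t_{ij},\qquad U_i\ge(1-\tfrac\varepsilon4)\sigma t_{ij}.$$

The middle variable is centered Gaussian with variance at most $C\sigma t_{ij}$. The middle event therefore has probability at most $e^{-c\sigma t_{ij}}\le e^{-c\sqrt k}$.

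Each $U_i$ is a centered quadratic form in standard Gaussian variables. Its variance is $\sigma^2(1+\frac1{2r})$, and its matrix has norm at most $C$. For $0<u\le k^{1/4}$, apply (G3) with $x=u^2/(2\beta^2)$. The threshold in (G3) is at most $\sigma u\,(\frac1{1+\varepsilon}+o(1))$, which is less than $(1-\frac\varepsilon4)\sigma u$. Hence, for every $u>0$,

$$\mathbb P\{\pm U_i\ge(1-\tfrac\varepsilon4)\sigma u\}\le e^{-u^2/(2\beta^2)}+e^{-\sqrt k/(2\beta^2)}.$$

This bounds the first and third events. The first event does not depend on $i$, and we sum the other two over $i$. □

The resulting guarantee does not depend on how the means are arranged.

**Theorem 3.1** *If $\min_{i\ne j}\delta_{ij}^2\ge D\ge C\sqrt{g\log k}$, then*

$$E_{TR}(M)\le Ce^{-cD^2/g}+Ce^{-c\sqrt k}.\tag{3.2}$$

*Conversely, for every $D>0$ and every classifier, even one that knows $\Sigma$, there are means with $\min_{i\ne j}\delta_{ij}^2\ge D$ on which its recognition rate is at most $C(1+D^2/g)/\log k$.*

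*Proof* On $\mathcal F$ we have $t_{ij}\ge cD/\sqrt g$, so (3.2) follows from Lemma 3.1.

For the converse, we may assume $D^2\le g\log k$. Whiten the data in the eigenbasis of $\Sigma$. Draw the first $N$ coordinates of all means independently from $N(0,v)$, where $v=2D/N$, and set the others to zero. As $\lambda_N\ge1$, each $\delta_{ij}^2$ is at least $v$ times a $\chi^2_N$ variable. So all $\delta_{ij}^2\ge D$ with probability $1-o(1)$.

In each of the $N$ coordinates, a test sample and the centroid of its class have squared correlation $v^2/((1+v)(v+1/r))\le v^2r=o(1)$. The law of the test sample, given its label and the training data, depends only on that centroid. Thus the mutual information between the label and the test sample, given the training data, is at most

$$\mathcal I=-\tfrac N2\log(1-v^2r)\le4D^2/g.$$

By Fano's inequality, the recognition rate averaged over $M$ is at most $(\mathcal I+\log2)/\log k$. Some separated $M$ has at most twice this rate. □

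**Remark 3.1** For a known covariance, a sufficient separation of this type goes back to Abramovich and Pensky (2019). Theorem 3.1 reaches the minimax order with an unknown, possibly ill-conditioned $\Sigma$. It does so with no parameter, although every training class is collapsed to a point.

### 3.2 A packing bound for the ratio-trace solution

We next show that classes recognized by the ratio-trace rule cannot be packed densely. We rescale its scores as $s_j=\omega b_j/\sigma$ and condition on the training data. A test sample $\boldsymbol\mu_j+\mathbf z$ has scores $s_i(\boldsymbol\mu_j)+\gamma_i$, where $\gamma_i=\nabla s_i^T\mathbf z$. The law of $(\gamma_i)$ is centered Gaussian and does not depend on $j$. Define

$$a_{ji}=s_j(\boldsymbol\mu_j)-s_i(\boldsymbol\mu_j),\qquad\vartheta_{ij}=\frac{\|P_{ij}\Delta_{ij}\|^2}{2\sigma}\le t_{ij},\qquad\vartheta_{jj}=0.$$

The conditional recognition rate of class $j$ is

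$$\pi_j=\mathbb P\{\gamma_i-\gamma_j\le a_{ji}\ \text{for all }i\}.$$

The analysis has two steps.

(i) *First, we consider one pair of classes.* A single margin $a_{ji}$ may be large even for close classes, but the sum of the two margins is controlled.

**Lemma 3.2** *There is an event $\mathcal G\subset\mathcal F$ of probability at least $1-Ce^{-c\sqrt k}$ on which every pair $i\ne j$ with $\vartheta_{ij}\le k^{1/4}$ satisfies*

$$2\beta^{-2}\le\mathrm{Var}(\gamma_i-\gamma_j)\le2\beta^2,\qquad a_{ij}+a_{ji}\le2\beta(\vartheta_{ij}+1).\tag{3.3}$$

*Proof* Condition on $(S_W,S_{ij})$, which determines $\vartheta_{ij}$. Write $Q=P_{ij}$ and $\mathbf h=\Delta+\boldsymbol\eta$ with $\boldsymbol\eta\sim N(0,2\Sigma/r)$. By (2.2),

$$\mathrm{Var}(\gamma_i-\gamma_j)=\frac{4\omega^2\|\Sigma^{1/2}Q\mathbf h\|^2}{\sigma^2\|Q\mathbf h\|^4},\qquad a_{ij}+a_{ji}=\frac{2\omega\,\mathbf h^TQ\Delta}{\sigma\|Q\mathbf h\|^2}.\tag{3.4}$$

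Apply (G3) with $x=\sqrt k$, using $\|K_{ij}\|\le C$ and (2.4). Except with probability $4e^{-\sqrt k}$,

$$\|Q\boldsymbol\eta\|^2=(1+o(1))\tfrac2r\,tr(K_{ij}),\qquad\|\Sigma^{1/2}Q\boldsymbol\eta\|^2=(1+o(1))\tfrac2r\,tr(K_{ij}^2).$$

Both quantities are of order $g$. On the other hand, $\|\Sigma^{1/2}Q\Delta\|^2\le C\|Q\Delta\|^2\le C\sigma k^{1/4}=o(g)$. So the same estimates hold with $\mathbf h$ in place of $\boldsymbol\eta$. Together with (3.1) and (3.4), they give the variance bounds and $2\omega/\|Q\mathbf h\|^2\le(1+o(1))(1+C_0/r)$.

The variable $\boldsymbol\eta^TQ\Delta$ is centered Gaussian with variance at most $C\|Q\Delta\|^2$. It exceeds $\frac\varepsilon2(\|Q\Delta\|^2+\sigma)$ with probability at most $e^{-c\sigma}$. Otherwise, $\mathbf h^TQ\Delta/\sigma\le2(1+\frac\varepsilon2)(\vartheta_{ij}+1)$, which gives the bound on the margins. We conclude by a union bound over the pairs. □

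(ii) *Second, we pass from pairs to sets of classes.* The bound involves the average distance in the set rather than its diameter. This is what produces the constant $\sqrt2$.

**Lemma 3.3** *On $\mathcal G$, let $0<\theta\le1/2$, and let $A$ be a nonempty set of classes with $\pi_j\ge\theta$ and $\vartheta_{ij}\le k^{1/4}$ for all $i,j\in A$. Then*

$$\sqrt{2\log|A|}\le\beta^3\,\overline\vartheta+C\sqrt{\log(1/\theta)},\qquad\text{where }\ \overline\vartheta=|A|^{-2}\sum_{i,j\in A}\vartheta_{ij}.$$

*Proof* Let $y_0=2\beta\sqrt{\log(1/\theta)}$. For $i,j\in A$, we have $\theta\le\mathbb P\{\gamma_i-\gamma_j\le a_{ji}\}$. The upper variance bound in (3.3) then gives $a_{ji}\ge-y_0$.

By (3.3), the average of $a_{ji}$ over $A\times A$ is at most $\beta(\overline\vartheta+1)$. Hence there is a $j\in A$ for which the nonnegative numbers $a_{ji}+y_0$, $i\in A$, have average at most $y_1=\beta(\overline\vartheta+1)+y_0$. By Markov's inequality, the set

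$$A'=\{i\in A:a_{ji}\le(1+\varepsilon)y_1\}$$

has at least $\varepsilon|A|/2$ elements.

Recognition of class $j$ requires $\max_{i\in A'}(\gamma_i-\gamma_j)\le(1+\varepsilon)y_1$, so this event has probability at least $\theta$. By (G1), the mean of the maximum is at most $(1+\varepsilon)y_1+y_0$. By (G4), the same mean is at least $\beta^{-1}(\sqrt{2\log|A'|}-C_*)$. Comparing the two bounds and using $1+\varepsilon\le\beta$ proves the lemma. □

### 3.3 The trace-ratio solution dominates the ratio-trace solution

We are now in a position to prove the main result.

**Theorem 3.2** *There is a constant $C_1=C_1(\kappa)$ with the following property. For every $\varepsilon\in(0,1]$, every matrix of means $M$, and every*

$$L\ge(\sqrt2+\varepsilon)(1+C_1/r),$$

*we have*

$$E_{TR}(LM)\le C\,E_{RT}(M)^{c}+Ce^{-c\sqrt k},\tag{3.5}$$

*where $C,c>0$ depend only on $\kappa$ and $\varepsilon$. In particular, if $k\to\infty$ and $E_{RT}(M)\to0$, then $E_{TR}(LM)\to0$.*

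*Proof* Choose $C_1$ with $(1+C_0/r)^{5/2}\le1+C_1/r$ for all $r\ge2$. After decreasing the $\varepsilon$ in the definition of $\beta$, it suffices to treat $L^2\ge2\beta^5$. We generate the data with means $M$ and $LM$ from the same noise. Then $S_W$ and $\mathcal F$ are the same for both, and $t_{ij}$ is multiplied by $L^2$. All notations below refer to $M$.

Work on $\mathcal G$, and let $\widehat E=k^{-1}\sum_j(1-\pi_j)$. Call class $j$ *good* if $\pi_j\ge1/2$, and *bad* otherwise. There are at most $2k\widehat E$ bad classes.

(i) *First, we count the good classes near an arbitrary class $o$.* We claim that

$$\#\{j\text{ good}:t_{oj}\le t\}\le\exp\big(\tfrac12(2\beta^3t+C)^2\big)\qquad\text{for all }t\ge0.\tag{3.6}$$

If $4t>k^{1/4}$, the right-hand side exceeds $k$. Otherwise, let $A$ be the set on the left, which we may assume nonempty. Put $\mathbf v_j=P(\boldsymbol\mu_j-\boldsymbol\mu_o)/\sqrt{2\sigma}$. For $i,j\in A$ we have $\vartheta_{ij}\le\|\mathbf v_i-\mathbf v_j\|^2\le4t$, and

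$$\overline\vartheta\le\frac1{|A|^2}\sum_{i,j\in A}\|\mathbf v_i-\mathbf v_j\|^2=\frac2{|A|}\sum_{j\in A}\|\mathbf v_j\|^2-2\Big\|\frac1{|A|}\sum_{j\in A}\mathbf v_j\Big\|^2\le2t.$$

Lemma 3.3 with $\theta=1/2$ gives (3.6).

(ii) *Second, we count the classes with a close neighbor.* Fix $y\in[1,k^{1/4}]$, and call $j$ *crowded* if $t_{ij}<y$ for some $i\ne j$. By (3.6), at most $Ce^{Cy^2}k\widehat E$ good classes are crowded by a bad class.

Suppose a good class $j$ is crowded by a good class $i$. Since $\pi_i\ge1/2$, we have $a_{ij}\ge0$, so (3.3) gives $a_{ji}\le2\beta(y+1)$. The lower variance bound then yields

$$1-\pi_j\ge\mathbb P\{\gamma_i-\gamma_j>2\beta(y+1)\}\ge ce^{-Cy^2}.$$

There are at most $Ce^{Cy^2}k\widehat E$ such classes $j$. In total, the fraction of classes that are bad or crowded is at most $Ce^{Cy^2}\widehat E$.

(iii) *Third, we bound the trace-ratio error on the other classes.* Let $J$ be the set of good classes that are not crowded. We apply Lemma 3.1 to the means $LM$ and each $j\in J$, noting that $L^4/(2\beta^2)\ge2\beta^8$. Exchanging the order of summation and using (3.6) with $o=i$, we get

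$$\begin{aligned}\sum_{j\in J}\sum_{i\ne j}e^{-2\beta^8t_{ij}^2}&\le\sum_{i=1}^k\ \sum_{j\text{ good},\ t_{ij}\ge y}e^{-2\beta^8t_{ij}^2}\\&\le k\sum_{l=0}^\infty\exp\Big(\tfrac12\big(2\beta^3(y+l+1)+C\big)^2-2\beta^8(y+l)^2\Big)\le Cke^{-cy^2},\end{aligned}$$

because $\beta^8-\beta^6\ge\varepsilon$.

Thus, on $\mathcal G$, the trace-ratio error for $LM$ conditional on $S_W$ is at most $Ce^{Cy^2}\widehat E+Ce^{-cy^2}+e^{-c\sqrt k}$. Off $\mathcal G$ it is at most 1. Taking expectations gives

$$E_{TR}(LM)\le C_2e^{C_2y^2}E_{RT}(M)+Ce^{-cy^2}+Ce^{-c\sqrt k}$$

for some $C_2=C_2(\kappa,\varepsilon)$. Choosing $y^2$ as the point of $[1,\sqrt k]$ nearest to $\log(1/E_{RT}(M))/(2C_2)$ proves (3.5). □

Shi and Wu prefer their solution because it has no regularization parameter. For a well-conditioned covariance, no value of that parameter helps the least-squares classifier by more than a constant factor. Let $E_\alpha(M)$ be the error of the rule that maximizes $b_j^\alpha(\mathbf x)$.

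**Theorem 3.3** *Under* (B)*, there is an $L_0=L_0(\kappa)$ such that, for all $M$ and all $L\ge L_0$,*

$$E_{TR}(LM)\le C\inf_{\alpha\ge0}E_\alpha(M)^c+Ce^{-c\sqrt k}.$$

*Proof* Fix $\alpha$, use the scores $s_j=(2\alpha/r+g)b_j^\alpha/\sigma$, and redefine $\vartheta_{ij}=t_{ij}$. On $\mathcal F$, (2.3) and (B) give $\|\Delta_{ij}\|^2\le C\sigma t_{ij}$. The matrix $Q$ in (2.2) satisfies $P_{ij}\preceq Q\preceq I$. So $\Sigma^{1/2}Q\Sigma^{1/2}$ has bounded norm, and the traces in (2.4) are of order $N$.

Let $t_{ij}\le k^{1/4}$. As in the proof of Lemma 3.2, except with probability $e^{-c\sqrt k}$, both $\mathbf h^TQ\mathbf h$ and $\|\Sigma^{1/2}Q\mathbf h\|^2$ lie in $[cg,Cg]$, and $\mathbf h^TQ\Delta_{ij}\le2\|\Delta_{ij}\|^2+\sigma$. By (2.2), the bounds (3.3) hold with $\beta$ replaced by a larger constant depending only on $\kappa$.

The proofs of Lemma 3.3 and Theorem 3.2 use only (3.3), the inequality $\vartheta_{ij}\le t_{ij}$, and Lemma 3.1, which remains true for a larger $\beta$. They therefore apply with constants independent of $\alpha$. □

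### 3.4 The ratio-trace solution can fail at every separation

Let $\overline M=M(I-\mathbf 1\mathbf 1^T/k)$ have singular values $\nu_1,\nu_2,\dots$. We define the effective dimension of the means as

$$p(M)=\sum_l\min\{1,\ \nu_l^2/(g\tau)\}.$$

It never exceeds the dimension of their affine span.

**Theorem 3.4** *For every $M$, the recognition rate of the ratio-trace rule satisfies*

$$1-E_{RT}(M)\le C\,\frac{p(M)}{\sqrt{k\log k}}\sqrt{\frac Nn}+Ck^{-c}.\tag{3.7}$$

*Proof* Let $\Pi$ project onto the right singular vectors of $\overline M$ with $\nu_l^2>g$, so that $\Pi\mathbf 1=0$. The numbers

$$\rho_j=\|\Pi\mathbf e_j\|^2+\|\overline M(I-\Pi)\mathbf e_j\|^2/g$$

have sum $p(M)$. We work on $\mathcal G$ and assume $\|P\Xi\|\le C\sqrt g$. By (G2), this costs an additional probability of at most $e^{-N/2}$.

Consider a pair with $\rho_i+\rho_j\le1/2$, and put $\mathbf u=\mathbf e_j-\mathbf e_i$. Decompose $(I-\Pi)\mathbf u=\chi\mathbf u+\mathbf w$ with $\mathbf w\perp\mathbf u$. Then

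$$\chi=1-\|\Pi\mathbf u\|^2/2\ge1/2,\qquad\|\mathbf w\|\le\|\Pi\mathbf u\|.$$

Since $\mathbf w\perp\mathbf 1$ and $w_i=w_j$, (2.1) gives $P_{ij}\widehat M\mathbf w=0$. Therefore

$$\chi P_{ij}\Delta_{ij}=P_{ij}\big(\overline M(I-\Pi)\mathbf u-M\mathbf w\big)=P_{ij}\big(\overline M(I-\Pi)\mathbf u+\Xi\mathbf w\big).$$

As $P_{ij}=P_{ij}P$, it follows that $\|P_{ij}\Delta_{ij}\|^2\le Cg(\rho_i+\rho_j)$. That is,

$$\vartheta_{ij}\le C\sqrt g\,(\rho_i+\rho_j).\tag{3.8}$$

For a small constant $a>0$, let $A$ be the set of classes with $\rho_j\le a\sqrt{(\log k)/g}$ and $\pi_j\ge k^{-a^2}$. If $A$ is nonempty, then (3.8) and Lemma 3.3 give $\sqrt{2\log|A|}\le Ca\sqrt{\log k}$. We fix $a$ so that $|A|\le\sqrt k$.

At most $p(M)\sqrt g/(a\sqrt{\log k})$ classes violate the first condition defining $A$. Hence

$$\frac1k\sum_j\pi_j\le\frac{p(M)\sqrt g}{ak\sqrt{\log k}}+k^{-a^2}+k^{-1/2}.$$

Taking expectations and using $g=kN/n$ gives (3.7). □

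**Remark 3.2** Under (A), take any means whose affine span has dimension $o(\sqrt{k\log k})$ and which satisfy $\min_{i\ne j}\delta_{ij}^2\ge C\sqrt{k\log k}$. Theorems 3.1 and 3.4 give

$$E_{TR}(M)\to0,\qquad\inf_{L>0}E_{RT}(LM)\to1.$$

So the QR factorization in Algorithm 1 changes the limiting recognition rate from 0% to 100%, without changing the subspace.

**Remark 3.3** The failure is related to the masking of classes by indicator regression (Hastie et al. 2001). Its mechanism, a weak surviving signal against interpolation noise, is the one identified by Subramanian et al. (2022) in their model. Theorem 3.4 shows that no arrangement of the means in low dimension avoids it.

## 4 Examples

In this section, we show that the constant $\sqrt2$ and the dimension $\sqrt{k\log k}$ are optimal, and that Assumption 2.1 cannot be dropped.

In the first two examples, $\Sigma=I$ and $d=2n$, so (A) holds with $\kappa=2$. Fix $k$ and means with $M^TM=2\Gamma$, and let $r\to\infty$. The projector $P$ is uniformly distributed with rank $n+k$. Hence $M^TPM\to\Gamma$, $\Xi^TP\Xi\to kI$ and $M^TP\Xi\to0$ in probability. For a test sample of class $j$, we obtain in distribution

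$$\widehat M^TP\widehat M\to G=\Gamma+kI,\qquad\widehat M^TP\mathbf x\to\mathbf y=\Gamma\mathbf e_j+G^{1/2}\boldsymbol\zeta,$$

where $\boldsymbol\zeta$ is standard Gaussian.

By Theorem 2.1, the limiting trace-ratio rule maximizes $y_i-\Gamma_{ii}/2$. The limiting ratio-trace rule maximizes the entries of $\mathbf b=G^{-1}(\mathbf y+\nu\mathbf 1)$, where $\nu$ is determined by $\mathbf 1^T\mathbf b=1$. Ties have probability zero, so the errors converge. We analyze these limits as $k\to\infty$. The conclusions then hold for the original rules when $r=r(k)$ grows fast enough.

**Example 1** (The constant $\sqrt2$ is optimal.) Fix $0<L<\sqrt2$ and $\varepsilon>0$ with $L^2(1+\varepsilon)<2$. Let $\Gamma$ be diagonal, with $\lfloor k/\log k\rfloor$ zero entries and all other entries equal to $a=(1+\varepsilon)\sqrt{2k\log k}$. Consider a class $j$ with $\Gamma_{jj}=a$. Such classes form a fraction $1-o(1)$ of all classes.

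We have $G_{ii}=(1+o(1))k$ and $\nu=O_{\mathbb P}(1)$. Thus $kb_j=(1+o_{\mathbb P}(1))a$, while $\max_{i\ne j}kb_i=(1+o_{\mathbb P}(1))\sqrt{2k\log k}$. So $E_{RT}(M)\to0$.

For the means $LM$, the trace-ratio score of class $j$ is $L^2a/2+O_{\mathbb P}(\sqrt k)$. The best score among the classes with zero mean is $(1+o_{\mathbb P}(1))\sqrt{2k\log k}$, which is larger. So $E_{TR}(LM)\to1$.

**Example 2** (The dimension $\sqrt{k\log k}$ is optimal.) Let $p=\lceil(1+\varepsilon)\sqrt{2k\log k}\,\rceil$, and let $\Pi$ project onto a uniformly random $p$-dimensional subspace of $\mathbf 1^\perp$. Since $p/\log k\to\infty$, concentration of $\|\Pi\mathbf e_i\|$ and $\|\Pi(\mathbf e_i-\mathbf e_j)\|$ allows us to fix $\Pi$ with $\Pi_{jj}-\Pi_{ij}=(1+o(1))p/k$ for all $i\ne j$. Take $\Gamma=k^2\Pi$, so that the means span $p$ dimensions. Up to a multiple of $\mathbf 1$,

$$\mathbf b=\frac k{k+1}\Pi\mathbf e_j+G^{-1/2}\boldsymbol\zeta.$$

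Each noise coordinate has variance at most $1/k$. The $j$-th is $O_{\mathbb P}(k^{-1/2})$, and the largest is at most $(1+o_{\mathbb P}(1))\sqrt{2(\log k)/k}$. This is below the margin $(1+o(1))p/k$, so $E_{RT}(M)\to0$.

**Example 3** (Some spectral assumption is necessary.) Let $r=2$, $\Sigma=\mathrm{diag}(I_{m+1},0_k)$ and $\boldsymbol\mu_j=(\mathbf 0,a\mathbf e_j)$ with $a>0$. Exactly one noisy direction survives in $\mathscr N(S_W)$. In that space, the centroids are $(\xi_i,a\mathbf e_i)$ and the test sample is $(z,a\mathbf e_j)$, with independent $\xi_i\sim N(0,1/2)$ and $z\sim N(0,1)$. For any fixed $L$, the trace-ratio rule for $LM$ picks the $\xi_i$ nearest to $z$ as $a\to0$. Hence $E_{TR}(LM)\to1-1/k$.

The vector $\mathbf b$ minimizes $(z-\boldsymbol\xi^T\mathbf b)^2+a^2\|\mathbf b-\mathbf e_j\|^2$ subject to $\mathbf 1^T\mathbf b=1$. Let $\overline{\boldsymbol\xi}$ be $\boldsymbol\xi$ with its average removed. Comparison with the feasible vector $\mathbf e_j+(z-\xi_j)\overline{\boldsymbol\xi}/\|\overline{\boldsymbol\xi}\|^2$ gives

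$$\|\mathbf b-\mathbf e_j\|\le|z-\xi_j|/\|\overline{\boldsymbol\xi}\|=O_{\mathbb P}(k^{-1/2}).$$

So $E_{RT}(M)\to0$ as $k\to\infty$, uniformly in $a$. The scores of both rules depend continuously on affinely independent data, so the zero block of $\Sigma$ may be replaced by a sufficiently small multiple of the identity. Thus (3.5) can fail for every $L$ when the spectrum drops abruptly between the indices $m$ and $n$.

## 5 Concluding remarks

When $d\ge n$, the trace-ratio and ratio-trace models choose the same subspace, and they differ by one QR factorization. With many classes, this step can decide whether recognition succeeds. Under Assumption 2.1, it costs at most a constant factor in the separation of the means, and the optimal factor for large classes is $\sqrt2$. Omitting it can reduce the limiting recognition rate to zero at every separation. The reason is Theorem 2.1: the ratio-trace solution compares two classes only after discarding the directions in which the other classes differ.

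Our results concern Gaussian classes of equal size, the full reducing dimension $k-1$, and a large number of classes. Theorem 3.3 treats regularized least squares with the largest-score rule, which need not agree with the nearest neighbor rule when $\alpha>0$. We have not treated unequal class sizes, smaller reducing dimensions, or the truncated solutions produced by the randomized singular value decomposition.
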